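\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathit{cost}}

\title{Tight Deterministic and Nearly Tight Randomized Bounds\\
for Facility Location on a Line with a Prelocated Facility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One facility is already open at a known point, and a second one is to be placed
according to the reports of $n\ge2$ agents, each of whom uses the nearer
facility. We ask how well a strategy-proof mechanism can approximate the maximum
cost and the social cost.

For the maximum cost on a line, we give a randomized mechanism that is
strategy-proof in expectation and has approximation ratio $281/182<1.544$, with
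agents allowed on both sides of the prelocated facility. The previous upper
bounds were $2$ in this setting and $5/3$ when all agents lie on one side. The
known lower bound is $3/2$.

For the social cost on a line, we prove that the best deterministic ratio is
exactly $\max\{2,n-1\}$, and exactly $n-1$ when all agents lie on one side. In
the two-sided setting the ratio was only known to lie between $1.5$ and $n$. This
proves a conjecture of Qin, Fang and Liu. The lower bound $\max\{2,n-1\}$ also
holds on a circle.
\end{abstract}

\noindent\textbf{Keywords:} facility location, prelocated facility,
strategy-proofness, approximation ratio, randomized mechanism

\section{Introduction}

A planner who chooses the site of a public facility needs to know where its users
are. When this information comes from the users and payments are not available,
each of them may distort her report to pull the facility closer. Procaccia and
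Tennenholtz \cite{PT} proposed to study rules that remove this incentive, and to
measure them by how far their outcome can be from an optimal one.

Often the planner is extending a service that already exists. A town that opens a
second clinic keeps the first, and residents visit whichever is nearer. Qin, Fang
and Liu \cite{QFL} studied this problem. On a line they distinguished two
settings:
\begin{itemize}
\item the \emph{general setting}, in which agents may be anywhere;
\item the \emph{special setting}, in which the agents are confined to one of the
two half-lines that start at the prelocated facility.
\end{itemize}
They determined the best deterministic ratio for the maximum cost, which is $2$.
Their results leave open whether randomization improves on this ratio in the
general setting. For the social cost, they conjectured that every deterministic
strategy-proof mechanism has ratio $\Omega(n)$. We show that randomization brings
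the maximum-cost ratio to within $0.044$ of the lower bound, and we prove the
conjecture by finding the exact ratio for every $n\ge2$.

\subsection{Related Work}

Without a prelocated facility, Procaccia and Tennenholtz \cite{PT} showed that a
lottery over the two extreme reports and their midpoint has the optimal
maximum-cost ratio $3/2$ for one facility on a line. For two facilities they gave
a randomized $5/3$-approximation. Fotakis and Tzamos \cite{FTconcave} designed a
lottery for any number of facilities that equalizes the agents' expected costs.
For two facilities and the social cost, Lu et al.\ \cite{Lu} proved a linear
deterministic lower bound and gave a randomized $4$-approximation. Fotakis and
Tzamos \cite{FT} showed that the deterministic ratio on a line is $n-2$. Ma and
Peng \cite{MP} and Jia \cite{Jia} recently lowered the randomized ratio on a line.
The lower bounds of \cite{Lu,FT} do not apply directly to our problem. They
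constrain a mechanism that chooses both locations, whereas here one location is
fixed and belongs to no strategic agent.

Chan and Wang \cite{CW} considered adding a zero-length shortcut to a line that
contains a fixed facility. Barak, Gupta and Talgam-Cohen \cite{BGT} analyzed the
placement of a second facility at a report drawn with probability proportional to
its distance from a given first facility. They showed that this strategy-proof
rule has social-cost ratio $3$ on a line.

The closest work is \cite{QFL}, whose model we use. Its deterministic mechanism
serves the side of the farthest agent, and places the new facility at least twice
as far out as any agent on the other side. Both of our mechanisms keep a version
of this device. Its randomized mechanism, which resembles the two-facility lottery
of \cite{PT}, has ratio $5/3$ and is defined only in the special setting. Our
deterministic mechanism also uses the equal-sharing threshold familiar from cost
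sharing \cite{MS}. Our lower bound starts from two standard tools, image sets and
simultaneous deviations of co-located agents \cite{Lu,FT}.

\subsection{Our Results}

Table~\ref{tab:results} compares our bounds with those of \cite{QFL}. An interval
lists the lower and the upper bound on the best ratio of a strategy-proof
mechanism, and a single entry is an exact value.

\begin{table}[ht]
\centering
\caption{Approximation ratios. The social-cost results hold for every $n\ge2$.}
\label{tab:results}
\begin{tabular}{llcccc}
\toprule
& & \multicolumn{2}{c}{Maximum cost, randomized}
& \multicolumn{2}{c}{Social cost, deterministic}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
Domain & Setting & \cite{QFL} & Here & \cite{QFL} & Here\\
\midrule
Line & General & $[3/2,\,2]$ & $\le 281/182$ & $[1.5,\,n]$ & $\max\{2,n-1\}$\\
Line & Special & $[3/2,\,5/3]$ & $\le 281/182$ & $[1.0425,\,n-1]$ & $n-1$\\
Circle & General & $[3/2,\,2]$ & -- & $[1.5,\,n]$ & $\ge\max\{2,n-1\}$\\
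\bottomrule
\end{tabular}
\end{table}

Our randomized mechanism is specified by its expected-distance function
$x\mapsto\E|x-Y|$, where $Y$ is the new location. Each report contributes one
affine function to an upper envelope, and the lottery is recovered by
differentiation. Strategy-proofness then reduces to monotonicity of the envelope,
and the approximation ratio is controlled by its value at one point.

\medskip
\noindent\textbf{Remarks.} Our mechanisms are anonymous. Our lower bounds assume
neither anonymity nor continuity nor invariance under scaling. The randomized
lower bound is stated in \cite{QFL} as $1.5-\epsilon$ for every $\epsilon>0$. We
do not close the remaining gap between $3/2$ and $281/182$.

\section{Model}

The prelocated facility is at $0\in\mathbb{R}$. There are $n\ge2$ agents, and
$\x=(x_1,\dots,x_n)$ is the profile of their private locations. If the new
facility is at $y$, an agent at $x$ pays
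\[
\cost(x,y)=\min\{|x|,|x-y|\}.
\]
In particular, an agent at $x>0$ pays less than $x$ exactly when $0<y<2x$. The
maximum cost and the social cost are $MC(\x,y)=\max_i\cost(x_i,y)$ and
$SC(\x,y)=\sum_i\cost(x_i,y)$. Their minima over $y$ are denoted by $MC(\x,OPT)$
and $SC(\x,OPT)$.

A deterministic mechanism $f$ assigns a point to each profile, and a randomized
mechanism assigns a probability distribution. We write $\cost(x,f(\x))$,
$MC(\x,f)$ and $SC(\x,f)$ for the expectations of $\cost(x,Y)$, $MC(\x,Y)$ and
$SC(\x,Y)$ when $Y\sim f(\x)$. Thus $MC(\x,f)$ is the expectation of the maximum.
The mechanism is \emph{strategy-proof} if
\[
\cost(x_i,f(\x))\le\cost(x_i,f(x_i',\x_{-i}))\qquad\text{for all }\x,\ i,\ x_i'.
\]
It is a \emph{$\rho$-approximation} for the maximum cost if
$MC(\x,f)\le\rho\, MC(\x,OPT)$ for all $\x$, and its approximation ratio is the
least such $\rho$. The same terms are used for the social cost. In the special
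setting, all locations and reports are nonnegative.

\medskip
\noindent\textbf{Notations.} For a profile $\x$, let
$L=\max\{0,x_1,\dots,x_n\}$ and $M=\max\{0,-x_1,\dots,-x_n\}$. These are the
extents of the profile to the right and to the left of $0$.

\section{Line}

We treat the general setting first and then derive the consequences for the
special setting.

\subsection{General Setting}

\subsubsection{Maximum Cost}

We construct a family of lotteries, establish its monotonicity properties, and
then use it to define the mechanism.

Let $\lambda=99/182$, so that $1-\lambda=83/182$ and $1+\lambda=281/182$. Define
$h,\sigma:[0,1]\to\mathbb{R}$ by Table~\ref{tab:h}, whose last column is computed
from $h$. Put
\[
h^*=\tfrac{27}{182},\qquad
\bar h(s)=h(\max\{s,\tfrac47\})\ \ (s\le1),\qquad
\varphi(s)=\min\{s,\tfrac{1-s}{2}\}\ \ (0\le s\le1).
\]

\begin{table}[ht]
\centering
\caption{The functions $h$ and $\sigma$.}
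\label{tab:h}
\begin{tabular}{lccc}
\toprule
$s$ & $182\,h(s)$ & $182\,\sigma(s)$ & $182\,(h(s)-sh'(s))$\\
\midrule
$[0,1/4]$   & $99s$           & $0$        & $0$\\
$(1/4,2/7]$ & $9+63s$         & $9$        & $9$\\
$(2/7,1/2]$ & $27$            & $9$        & $27$\\
$(1/2,4/7]$ & $27$            & $27$       & $27$\\
$(4/7,3/4]$ & $195-147s-48/s$ & $195-96/s$ & $195-96/s$\\
$(3/4,1]$   & $83(1-s)$       & $67$       & $83$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:h}
The following statements hold.
\begin{enumerate}
\item[(a)] The function $h$ is continuous and $0\le h\le h^*$. The function
$\sigma$ is nondecreasing and $0\le\sigma\le 67/182$. Away from the breakpoints,
$\sigma(s)\le h(s)-sh'(s)\le1$.
\item[(b)] The function $\bar h$ is concave, has slopes in $[-(1-\lambda),0]$, and
equals $h$ on $[2/7,1]$. Moreover $\bar h(s)\le(1-\lambda)(1-s)$, with equality
on $[3/4,1]$.
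\item[(c)] For all $s\in[0,1]$,
\[
(1-\lambda)\min\{\varphi(s),\tfrac14\}\le h(s)\le(\lambda+\sigma(s))\varphi(s).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
At the five breakpoints, adjacent formulas for $182h$ agree and take the values
$99/4$, $27$, $27$, $27$ and $83/4$. In the fifth row, $182\sigma$ increases from
$27$ to $67$, and $182h'=-147+48/s^2$ decreases from $0$ to $-185/3>-83$. Parts
(a) and (b) now follow from the table.

The left inequality in (c) holds because $h=\lambda\varphi$ on $[0,1/4]$,
$h\ge(1-\lambda)/4$ on $[1/4,3/4]$, and $h=2(1-\lambda)\varphi$ on $[3/4,1]$. The
right inequality is an equality in the first row. In the second and third rows,
$\varphi\ge1/4$ and $(99+9)/4=27$. In the fourth row, $\varphi\ge3/14$ and
$(99+27)\cdot3/14=27$. In the last two rows it is again an equality, since
\[
\Bigl(294-\frac{96}{s}\Bigr)\frac{1-s}{2}=195-147s-\frac{48}{s}
\qquad\text{and}\qquad (99+67)\frac{1-s}{2}=83(1-s).\qedhere
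\]
\end{proof}

Fix a \emph{scale} $R>0$ and a finite nonempty set $Z\subseteq[0,R]$. For $z\in Z$
and $x\le R$, define
\begin{align*}
\ell_z(x)&=R\,h(z/R)-\sigma(z/R)(R-x), &
G(x)&=R-x-R\,\bar h(x/R),\\
\Phi(x)&=\max\Bigl\{G(x),\ \max_{z\in Z}\ell_z(x)\Bigr\}, &
m&=R-\max_{z\in Z}R\,h(z/R).
\end{align*}
Finally, let
\[
C(x)=\begin{cases}\max\{m-x,\ \Phi(x)\},& x\le R,\\ x-m,& x\ge R.\end{cases}
\]
The two formulas agree at $R$, because $\Phi(R)=R-m\ge0$.

\begin{lemma}\label{lem:lottery}
Let $C'_+$ be the right derivative of $C$. Then $(1+C'_+)/2$ is the distribution
function of a probability measure $\mu(Z,R)$ on $[4R/7,R]$. If $Y\sim\mu(Z,R)$,
then
\[
\E Y=m,\qquad \E|x-Y|=C(x)\ \text{ for all }x,\qquad
\Pr[Y=R]\ge\tfrac{115}{364}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:h}(a,b), on $(-\infty,R]$ the function $C$ is a maximum of
convex functions with slopes in $[-1,67/182]$. It has slope $1$ to the right of
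$R$, so it is convex on $\mathbb{R}$.

We have $m\ge(1-h^*)R$. For $x\le4R/7$ this gives $G(x)=(1-h^*)R-x\le m-x$ and
$\ell_z(x)\le\frac{27}{182}R<\frac{51}{182}R\le m-x$. Hence $C(x)=m-x$ for such
$x$. It follows that $(1+C'_+)/2$ is nondecreasing and right-continuous, equals
$0$ below $4R/7$, and equals $1$ from $R$ on. Its jump at $R$ is at least
$\frac12(1-\frac{67}{182})=\frac{115}{364}$.

The convex function $x\mapsto\E|x-Y|$ has right derivative
$2\Pr[Y\le x]-1=C'_+(x)$, so $\E|x-Y|-C(x)$ is constant. This constant equals
$\E Y-m$ for small $x$ and $m-\E Y$ for large $x$. It is therefore zero.
\end{proof}

For $x>0$, write $c(x;Z,R)=\E\,\cost(x,Y)$ with $Y\sim\mu(Z,R)$. Then
\begin{equation}\label{eq:cost}
c(x;Z,R)=\begin{cases}
x,& x\le 2R/7,\\
\min\{x,\ \frac12(m-\Phi(2x))\},& 2R/7\le x\le R/2,\\
C(x),& x\ge R/2.
\end{cases}
\end{equation}
Indeed, $Y\ge2x$ in the first case and $0\le Y\le2x$ in the third. In the second
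case $Y>x$, so the cost is $\min\{x,Y-x\}=\frac12(Y-|Y-2x|)$, whose expectation is
$\frac12(m-C(2x))$. If $x\in Z$ and $x\ge R/2$, then
$m-x\le R-R\,h(x/R)-x=G(x)$. Consequently,
\begin{equation}\label{eq:present}
c(x;Z,R)=\Phi(x)\qquad\text{for }x\in Z\text{ with }x\ge R/2.
\end{equation}

\begin{lemma}\label{lem:sat}
There is a fixed random variable $W\in[4/7,1]$ such that $\mu(Z,R)$ is the law of
$RW$ whenever $Z$ meets $[2R/7,R/2]$. In that case, for $R=1$, we have
$m=155/182$ and $\Phi=\max\{G,\ell^*\}$, where $\ell^*(x)=(18+9x)/182$.
\end{lemma}

\begin{proof}
The construction commutes with scaling, so let $R=1$. A point $z\in[2/7,1/2]$ has
$h(z)=h^*$ and $\ell_z=\ell^*$. Hence $m=1-h^*$, and it remains to show that
$\ell_z\le\max\{G,\ell^*\}$ on $(-\infty,1]$ for every $z\in[0,1]$.

If $z>1/4$, then $h(z)\le h^*$ and $\sigma(z)\ge9/182$, so $\ell_z\le\ell^*$. If
$z\le1/4$, then $\ell_z$ is a constant that is at most $\lambda/4$. Since $G$ is
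decreasing, $\ell^*$ is increasing and $G(3/4)=\ell^*(3/4)=\lambda/4$, we have
$\max\{G,\ell^*\}\ge\lambda/4$ everywhere. Thus $C$ does not depend on $Z$.
\end{proof}

The next lemma says that an agent whose location is already in $Z$ never gains
from further points or from a larger scale, and that no agent loses when her own
location is added.

\begin{lemma}\label{lem:mono}
Let $x>0$, and let $Z\subseteq[0,R]$ be finite and nonempty.
\begin{enumerate}
\item[(a)] If $x\in Z$, $R\le R'$, and $Z'$ is a finite set with
$Z\subseteq Z'\subseteq[0,R']$, then $c(x;Z,R)\le c(x;Z',R')$.
\item[(b)] $c(x;Z\cup\{x\},\max\{R,x\})\le c(x;Z,R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_z(t)=t\,h(z/t)$. For $z>0$, this function is continuous and has derivative
$h(s)-sh'(s)$ at $s=z/t$, except at finitely many $t$. By Lemma~\ref{lem:h}(a),
\begin{equation}\label{eq:H}
\sigma(z/t')(t'-t)\le H_z(t')-H_z(t)\le t'-t\qquad(z\le t\le t').
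\end{equation}
This also holds for $z=0$, where $H_z=0$ and $\sigma(0)=0$.

\emph{Part (a).} We first keep $Z$ fixed and show that $c(x;Z,t)$ is nondecreasing
in $t\ge R$. It suffices to check three closed ranges of $t$.

\textbf{Case 1} $t\le2x$. By \eqref{eq:present}, the cost is $\Phi(x)$. The term
$G(x)=t-x-H_x(t)$ is nondecreasing in $t$ by \eqref{eq:H}. So is each term
$\ell_z(x)$, because for $t\le t'$ we have
\[
H_z(t')-\sigma(z/t')(t'-x)\ \ge\ H_z(t)-\sigma(z/t')(t-x)\ \ge\
H_z(t)-\sigma(z/t)(t-x).
\]
The first step uses \eqref{eq:H}. The second uses $x\le t$ and the monotonicity of
$\sigma$.

\textbf{Case 2} $2x\le t\le7x/2$. Now $x\in Z\cap[2t/7,t/2]$. By
Lemma~\ref{lem:sat}, the cost is $\E\min\{x,tW-x\}$, which is nondecreasing in
$t$.

\textbf{Case 3} $t\ge7x/2$. The cost equals $x$.

Next we keep the scale at $R'$ and enlarge $Z$ to $Z'$. If $x\le2R'/7$, the cost
remains $x$. If $2R'/7\le x\le R'/2$, the lottery does not change, by
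Lemma~\ref{lem:sat}. If $x\ge R'/2$, the cost is $\Phi(x)$ by \eqref{eq:present},
and this maximum acquires more terms. This proves (a).

\emph{Part (b).} Let $m,\Phi,C$ refer to $(Z,R)$.

\textbf{Case 1} $x\le R/2$. Adding $x$ to $Z$ cannot increase $m$ or decrease
$\Phi$. The claim follows from the first two lines of \eqref{eq:cost}.

\textbf{Case 2} $R/2<x\le R$. By Lemma~\ref{lem:h}(b) and $1-\lambda<1/2$, the new
affine function satisfies $\ell_x(x)\le R\,h(x/R)\le(R-x)/2\le G(x)$. By
\eqref{eq:present}, the new cost is therefore $\Phi(x)$. This is at most the old
cost $C(x)$.

\textbf{Case 3} $x>R$. The new scale is $x$, and $H_x(x)=0$. By
\eqref{eq:present} and \eqref{eq:H}, the new cost is
\[
\max_{z\in Z}H_z(x)\le\max_{z\in Z}H_z(R)+x-R=x-m=C(x).\qedhere
\]
\end{proof}

\begin{mechanism}\label{mec:rand}
If all reports are $0$, output $0$. Otherwise, if $L\ge M$, draw the new location
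from $\mu(Z,R)$, where
\begin{equation}\label{eq:ZR}
Z=\{|x_1|,\dots,|x_n|\},\qquad R=\max\{L,\ \tfrac72M\}.
\end{equation}
If $L<M$, apply this rule to $-\x$ and negate the outcome.
\end{mechanism}

\begin{theorem}\label{thm:randSP}
Mechanism~\ref{mec:rand} is strategy-proof.
\end{theorem}

\begin{proof}
Call the mechanism $f$. For a nonzero profile of any length, let $f^+$ be the
lottery $\mu(Z,R)$ given by \eqref{eq:ZR}, whether or not $L\ge M$. On a zero
profile, let $f^+$ output $0$.

For every $x>0$ and every profile, the cost of $x$ under $f^+$ is at most its cost
under $f$, with equality if $x$ is one of the reports. To see this, note that
$f=f^+$ when $L\ge M$. When $L<M$, the cost under $f$ is $x$, the largest possible
value. If in addition $x$ is a report, then $x\le L<M\le2R/7$, so the cost under
$f^+$ is also $x$.

Now let an agent at $x>0$ change the truthful profile $\x$ into $\x'$. Let $\x''$
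be $\x'$ with one extra report at $x$. Up to order, $\x''$ is also $\x$ with the
false report added. Adding a report cannot shrink $Z$ or decrease $R$, and adding
the report $x$ replaces $(Z,R)$ by $(Z\cup\{x\},\max\{R,x\})$. Parts (a) and (b)
of Lemma~\ref{lem:mono} therefore give the first two inequalities in
\[
\cost(x,f(\x))=\cost(x,f^+(\x))\le\cost(x,f^+(\x''))
\le\cost(x,f^+(\x'))\le\cost(x,f(\x')).
\]
If $\x'$ is the zero profile, the second inequality is trivial.

The comparison of $f$ with $f^+$ would remain valid if ties $L=M$ were sent to the
left, since $x\le L=M\le2R/7$ for every positive report $x$. Hence the reflected
argument covers agents at $x<0$. An agent at $0$ always pays $0$.
\end{proof}

\begin{theorem}\label{thm:randratio}
Mechanism~\ref{mec:rand} has approximation ratio $281/182$ for the maximum cost.
\end{theorem}

\begin{proof}
The zero profile is trivial. By reflection and scaling, assume $L\ge M$ and $R=1$.
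The new facility helps agents on at most one side of $0$, so $MC(\x,OPT)\ge M$.

\textbf{Case 1} $M=2/7$. All agents lie in $[-2/7,1]$. For $y\in[4/7,1]$ we have
$M\le y/2$, and hence
\[
MC(\x,y)\le\max\Bigl\{\frac y2,\,1-y\Bigr\}
=\frac12-\frac y4+\frac34\Bigl|y-\frac23\Bigr|.
\]
Lemma~\ref{lem:sat} applies because $M\in Z$. It gives $m=155/182$ and, since
$h(2/3)=25/182$,
\[
C(\tfrac23)=\max\{m-\tfrac23,\ G(\tfrac23),\ \ell^*(\tfrac23)\}
=\max\{\tfrac{101}{546},\tfrac{107}{546},\tfrac{72}{546}\}=\tfrac{107}{546}.
\]
Therefore
\[
MC(\x,f)\le\frac12-\frac{155}{728}+\frac{107}{728}=\frac{79}{182}
<\frac{281}{182}\cdot\frac27\le\frac{281}{182}\,MC(\x,OPT).
\]

\textbf{Case 2} $M<2/7$. Then $L=1$. Let $r=\max_{z\in Z}\varphi(z)$ and
$r_0=\min\{r,1/4\}$.

We claim that $r\le MC(\x,OPT)$. If $x_i<0$, then $\varphi(|x_i|)=|x_i|\le M$. If
$x_i\ge0$, consider agent $i$ and an agent at $1$ in any solution. Either one of
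them uses the prelocated facility and pays at least $x_i$, or both use the new
facility and one pays at least $(1-x_i)/2$. This proves the claim.

By the definition of $r$, every agent lies in $[-r,r]\cup[1-2r,1]$. Thus
$MC(\x,y)\le r+|y-(1-r)|$ for every $y$. At $y=1$ the right side equals $2r$,
while $MC(\x,1)\le1/2$. So at $y=1$ this bound has slack at least $2(r-r_0)$.
Taking expectations and using Lemma~\ref{lem:lottery}, we obtain
\begin{equation}\label{eq:MC}
MC(\x,f)\le r+C(1-r)-\tfrac{115}{182}(r-r_0).
\end{equation}
We now bound the three kinds of terms in $C(1-r)$. Lemma~\ref{lem:h} gives
\begin{align*}
m-(1-r)&=r-\max_{z\in Z}h(z)\le r-(1-\lambda)r_0,\\
G(1-r)&=r-\bar h(1-r)\le r-\bar h(1-r_0)=r-(1-\lambda)r_0,\\
\ell_z(1-r)&=h(z)-\sigma(z)r\le(\lambda+\sigma(z))r-\sigma(z)r=\lambda r.
\end{align*}
Hence $C(1-r)\le r-(1-\lambda)r_0=\lambda r+\frac{83}{182}(r-r_0)$. Substituting
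this into \eqref{eq:MC} yields
$MC(\x,f)\le(1+\lambda)r\le\frac{281}{182}MC(\x,OPT)$.

\textbf{Tight Example.} Suppose that the occupied locations are $3$ and $4$. The
mechanism outputs $3$, $7/2$ and $4$ with probabilities $83/364$, $166/364$ and
$115/364$. Its expected maximum cost is $281/364$, and the optimum is $1/2$.
\end{proof}

\subsubsection{Social Cost}

We give a deterministic mechanism with ratio $\max\{2,n-1\}$, followed by matching
lower bounds. For $t>0$, let $n_+(t)$ be the number of agents with $x_i\ge t$ and
$n_-(t)$ the number with $x_i\le-t$. The \emph{scores} of the two sides are
\[
S_+=\max_{t>0}t\,n_+(t),\qquad S_-=\max_{t>0}t\,n_-(t).
\]
Note that $S_+\le\sum_{i:x_i>0}x_i$ and $S_-\le\sum_{i:x_i<0}|x_i|$.

\begin{mechanism}\label{mec:det}
If $S_+=S_-$, output $0$. If $S_+>S_-$, output
\[
y=\max\{L,2\theta\},\qquad\text{where }\theta=\inf\{t>0: t\,n_+(t)>S_-\}.
\]
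If $S_+<S_-$, apply this rule to $-\x$ and negate the outcome.
\end{mechanism}

\begin{theorem}\label{thm:detSP}
Mechanism~\ref{mec:det} is strategy-proof.
\end{theorem}

\begin{proof}
By symmetry, consider an agent $i$ with $x_i>0$. Primes denote quantities after
her misreport. She can gain only if $0<y'<2x_i$. In that case $S'_+>S'_-$ and
$\theta'\le y'/2<x_i$.

We have $S_-\le S'_-$, and $n_+(t)\ge n'_+(t)$ for all $t\le x_i$. So every
$t<x_i$ with $t\,n'_+(t)>S'_-$ also satisfies $t\,n_+(t)>S_-$. Such $t$ exist and
have infimum $\theta'$. Hence $S_+>S_-$ and $\theta\le\theta'$.

Let $q=\max\{2\theta,\max_{j\ne i}x_j\}$. Then $y'\ge q$, whereas the truthful
outcome $\max\{x_i,q\}$ is the point of $[q,\infty)$ nearest to $x_i$. The
misreport is therefore not profitable.
\end{proof}

Let $V(y)=\sum_i|x_i|-SC(\x,y)$ be the total saving from a facility at $y$. For
$y\ge0$, an agent at $x$ saves twice the length of $[y/2,y]\cap(0,x]$. Summing
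over the agents, and reflecting, we get
\begin{equation}\label{eq:V}
V(y)=2\int_{y/2}^{y}n_+(t)\,dt,\qquad V(-y)=2\int_{y/2}^{y}n_-(t)\,dt
\qquad(y\ge0).
\end{equation}

\begin{lemma}\label{lem:int}
Let $\kappa=1$ if $n\le3$ and $\kappa=2$ if $n\ge4$. Let $e>0$ and $S\ge0$, let
$J\subseteq[e/2,e]$ be an interval, and let $k:J\to\{0,\dots,n-1\}$ be a step
function with $t\,k(t)\le S$ on $J$. Then $2\int_Jk(t)\,dt\le\kappa S$.
\end{lemma}

\begin{proof}
We have $k\le2S/e$, and $J$ has length at most $e/2$. Hence $2\int_Jk\le2S$. If
$n\le3$, then $k(t)\le\mathbf{1}[t\le S]+\mathbf{1}[t\le S/2]$. The integral of
the right side over $[e/2,e]$ equals $e$ if $e\le S/2$, equals $S/2$ if
$S/2\le e\le S$, and equals $\max\{0,S-e/2\}$ if $e\ge S$. Each of these values is
at most $S/2$.
\end{proof}

\begin{theorem}\label{thm:detratio}
For every $n\ge2$, Mechanism~\ref{mec:det} is a $\max\{2,n-1\}$-approximation for
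the social cost.
\end{theorem}

\begin{proof}
Let $\x$ be a nonzero profile with $x_1\le\dots\le x_n$. Let $y$ be the outcome,
and let $y^*\in[x_1,x_n]$ be an optimal location. By reflection, assume
$S_+\ge S_-$, and assume also $y^*\le0$ if $S_+=S_-$. Then $S_+>0$. Observe that
$1+\kappa\le\max\{2,n-1\}$.

\textbf{Case 1} $y^*\le0$. The optimum helps no positive agent, so
$SC(\x,OPT)\ge S_+\ge S_-$. At most $n-1$ agents are negative. Thus \eqref{eq:V}
and Lemma~\ref{lem:int} give $V(y^*)\le\kappa S_-$, and
\[
SC(\x,y)\le\sum_i|x_i|=SC(\x,OPT)+V(y^*)\le(1+\kappa)\,SC(\x,OPT).
\]

\textbf{Case 2} $y^*>0$ and $y=2\theta>x_n$. Since $\theta>0$, we have $S_->0$, so
at most $n-1$ agents are positive. The optimum helps no negative agent, so
$SC(\x,OPT)\ge S_-$. Because $y^*<2\theta$, the part of $[y^*/2,y^*]$ outside
$[\theta,2\theta]$ is $J=[y^*/2,y^*]\cap(0,\theta)$. On $J$ we have
$t\,n_+(t)\le S_-$ by the definition of $\theta$. Hence
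\[
SC(\x,y)-SC(\x,OPT)=V(y^*)-V(2\theta)\le2\int_Jn_+(t)\,dt
\le\kappa S_-\le\kappa\,SC(\x,OPT).
\]

\textbf{Case 3} $y^*>0$ and $y=x_n$. Let $\delta=x_n-y^*=\cost(x_n,y^*)$. Moving
the facility from $y^*$ to $x_n$ saves agent $n$ the amount $\delta$, and raises
the cost of each other agent by at most $\delta$. Therefore
\[
SC(\x,y)\le SC(\x,OPT)+(n-2)\delta\le(n-1)\,SC(\x,OPT).\qedhere
\]
\end{proof}

We turn to the lower bounds. We state them for reports in a bounded interval so
that they can be reused on the circle.

\begin{theorem}\label{thm:lb}
For every $n\ge2$, no deterministic strategy-proof mechanism has a social-cost
ratio below $n-1$, even if all locations and reports lie in $I=(0,1/2]$.
\end{theorem}

\begin{proof}
Let $f$ be strategy-proof with finite ratio $\rho$. For $a,b\in I$, put
$g(a,b)=f(a,\dots,a,b)$, and call the first $n-1$ agents \emph{the group}. Let the
members of the group change their reports from $a$ to $a'$ one at a time. By
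strategy-proofness, no step lowers the cost at the point $a$. Hence
\[
\cost(a,g(a,b))\le\cost(a,g(a',b)),
\]
so the group cannot gain by a common misreport.

\textbf{Step 1: the smallest positive outcome available to the group.}
Let $O(b)=\{a\in I:g(a,b)=a\}$. If $g(a',b)=y\in I$ for some $a'$, then a group at
$y$ can obtain cost $0$, so $y\in O(b)$. The set $O(b)$ contains $b$, because the
optimum is $0$ when all agents are at $b$. It is closed in $I$: if $a_j\in O(b)$
and $a_j\to a\in I$, then $\cost(a,g(a,b))\le|a-a_j|\to0$.

If $a\in O(b)$ and $a<b$, comparison with a facility at $b$ gives
$b-a\le\rho(n-1)a$. With $K=1+\rho(n-1)$, it follows that $\alpha(b)=\min O(b)$
exists and
\begin{equation}\label{eq:alpha}
b/K\le\alpha(b)\le b.
\end{equation}
Moreover,
\begin{equation}\label{eq:pull}
g(a,b)=\alpha(b)\qquad\text{whenever }\alpha(b)/2<a\le\alpha(b).
\end{equation}
Indeed, such a group can obtain cost $\alpha(b)-a<a$ by reporting $\alpha(b)$. So
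$g(a,b)$ lies in $[2a-\alpha(b),\alpha(b)]\subseteq I$. It therefore belongs to
$O(b)$ and must equal $\alpha(b)$.

\textbf{Step 2: $\alpha$ is constant on $[\alpha(b),b]$.}
Let $p=\alpha(b)\le b'<b$ and $a\in(p/2,p]$, and put $y=g(a,b')$. By
\eqref{eq:pull}, $g(a,b)=p$. The last agent, when at $b'$, can obtain cost
$b'-p<b'$ by reporting $b$. Thus $p\le y\le2b'-p<2b-p$. If $y>p$, then
$|b-y|<b-p$, and the last agent at $b$ would gain by reporting $b'$.

Hence $g(a,b')=p$ for all $a\in(p/2,p]$, and in particular $p\in O(b')$. Suppose
that $O(b')$ contains some $q<p$. Since $|p/2-q|<p/2$, a point $a$ slightly above
$p/2$ satisfies $|a-q|<p-a=\cost(a,p)$. A group at $a$ would then gain by
reporting $q$. Therefore $\alpha(b')=p$.

\textbf{Step 3: $\alpha(b)=b$ for $b=1/(4K)$.}
Suppose that $p=\alpha(b)<b$, and let $\tau=\sup\{b'\in I:\alpha(b')=p\}$. By
\eqref{eq:alpha}, $p<b\le\tau\le Kp<1/4$. By Step 2, $\alpha=p$ on $[p,\tau)$.

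For $b'\in I$ with $b'>\tau$, we have $\alpha(b')\ge\tau$. Otherwise
$[\alpha(b'),b']$ would meet $[p,\tau)$, and Step 2 would give $\alpha(b')=p$,
contrary to the definition of $\tau$.

Since $0<p<\tau$, we can choose $a\in(\tau/2,\tau)$ so close to $\tau/2$ that
\[
\eta=\tau-a-|a-p|>0.
\]
Let $\epsilon>0$ be sufficiently small. As $p\in O(\tau-\epsilon)$, a group at $a$
pays at most $|a-p|<\tau-a<a$ when the last agent reports $\tau-\epsilon$. Hence
\[
g(a,\tau-\epsilon)\le a+|a-p|=\tau-\eta.
\]
On the other hand, $\alpha(\tau+\epsilon)\in[\tau,\tau+\epsilon]$ and
$(\tau+\epsilon)/2<a<\tau$. So \eqref{eq:pull} gives
\[
g(a,\tau+\epsilon)\in[\tau,\tau+\epsilon].
\]
The last agent, when at $\tau-\epsilon$, thus pays at least
$\min\{\tau,\eta\}-\epsilon$ if she is truthful, and at most $2\epsilon$ if she
reports $\tau+\epsilon$. This contradicts strategy-proofness.

\textbf{Step 4: a costly profile.}
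For $b=1/(4K)$, Step 3 and \eqref{eq:pull} give $g(3b/4,b)=b$. The social cost of
this outcome is $(n-1)b/4$, while a facility at $3b/4$ has social cost $b/4$.
Hence $\rho\ge n-1$.
\end{proof}

For two agents, a stronger bound follows by using both sides of the line.

\begin{lemma}\label{lem:two}
For $n=2$, no deterministic strategy-proof mechanism has a social-cost ratio below
$2$, even if all locations and reports lie in $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
Let $f$ be strategy-proof with finite ratio $\rho$. Put $a=1/(4\rho)$ and
$y(b)=f(-a,b)$ for $b\in(0,1/2]$. The optimum for this profile is at most
$\min\{a,b\}$. Let $P$ be the set of outcomes $y(b)$ with $0<y(b)<2b$. For
$b=1/2$, the second agent pays at most $\rho a<b$. So $P$ is nonempty and
$p=\inf P<1$.

If $p/2<b\le1/2$, the second agent has a report that gives her cost less than $b$.
Hence $y(b)\in P$. The first agent then pays $a$ and the second pays at least
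$p-b$, so
\[
\rho\ge\frac{a+\max\{0,p-b\}}{\min\{a,b\}}.
\]
Let $b$ decrease to $p/2$. If $p=0$, the right side is unbounded, which is
impossible. Thus $p>0$ and $\rho\ge(a+p/2)/\min\{a,p/2\}\ge2$.
\end{proof}

Theorems~\ref{thm:detSP}, \ref{thm:detratio} and \ref{thm:lb}, together with
Lemma~\ref{lem:two}, prove the following.

\begin{theorem}\label{thm:exact}
In the general setting on a line with $n\ge2$ agents, the best social-cost ratio
of a deterministic strategy-proof mechanism is exactly $\max\{2,n-1\}$.
\end{theorem}

\subsubsection{Discussion}

Theorem~\ref{thm:exact} proves the conjecture in \cite[Section 3.1.3]{QFL}. It
also shows that the ratio $n$ obtained there is not optimal for $n\ge3$. The tight
example for that ratio has one agent at $-1$ and $n-1$ agents at $1$. The
mechanism of \cite{QFL} outputs $2$ on this profile, whereas
Mechanism~\ref{mec:det} outputs the optimal point $1$ when $n\ge3$.

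Table~\ref{tab:h} balances two requirements. The inequality $\sigma\le h-sh'$
ensures that no agent gains by enlarging the scale. The inequality
$h\le(\lambda+\sigma)\varphi$ keeps the lottery close to an optimal location. Both
are equalities in the fifth row, which is where its formula comes from. We do not
claim that $\lambda=99/182$ is the best value that such a construction allows.

\subsection{Special Setting}

Restricting all locations and reports to $[0,\infty)$ preserves strategy-proofness
and approximation guarantees. Here $M=0$, so Mechanism~\ref{mec:rand} never places
the facility beyond the farthest agent.

\begin{theorem}\label{thm:special}
In the special setting with $n\ge2$ agents, Mechanism~\ref{mec:rand} is
strategy-proof and has maximum-cost ratio $281/182$. The best social-cost ratio of
a deterministic strategy-proof mechanism is exactly $n-1$.
\end{theorem}

\begin{proof}
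The first statement follows from Theorems~\ref{thm:randSP} and
\ref{thm:randratio}, whose tight example is one-sided. Theorem~\ref{thm:lb} uses
only positive reports, so it gives the lower bound $n-1$. The matching upper bound
is due to \cite{QFL}. It also follows from the proof of
Theorem~\ref{thm:detratio}: on a nonzero one-sided profile we have $\theta=0$ and
$y^*>0$, so only Case 3 occurs.
\end{proof}

\section{Circle}

Now let the agents and the facilities lie on a circle of circumference $2$, with
distances measured along the shorter arc. The deterministic lower bounds carry
over because their proofs only involve agents near the prelocated facility.

\begin{theorem}\label{thm:circle}
On a circle with $n\ge2$ agents, no deterministic strategy-proof mechanism has a
social-cost ratio below $\max\{2,n-1\}$.
\end{theorem}

\begin{proof}
Use coordinates in $(-1,1]$, with the prelocated facility at $0$. If $|x|\le1/2$
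and $y\in(-1,1]$, then $2-|x-y|\ge1-|x|\ge|x|$. So the cost on the circle is
\[
\min\{|x|,\ |x-y|,\ 2-|x-y|\}=\min\{|x|,|x-y|\}.
\]
For profiles in $[-1/2,1/2]^n$, all costs therefore agree with those on the line.
The optimal values agree as well, since on the line some optimal location lies in
$[-1/2,1/2]$. Restricted to these profiles, a strategy-proof $\rho$-approximation
on the circle is thus a strategy-proof $\rho$-approximation on the line. Apply
Theorem~\ref{thm:lb} and Lemma~\ref{lem:two}.
\end{proof}

This bound is within an additive $1$ of the upper bound $n$ stated in \cite{QFL}.

\section{Conclusions and Open Problems}

On a line with a prelocated facility, we determined the deterministic social-cost
ratio for every $n\ge2$, in both the general and the special setting. We also gave
a randomized mechanism with maximum-cost ratio $281/182$ in both settings.

The main remaining question for the maximum cost is whether $3/2$ can be attained
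on a line. On a circle, we do not know whether randomization can beat ratio $2$
for the maximum cost, or whether our deterministic lower bound for the social cost
is exact. We have not addressed randomized mechanisms for the social cost, where
the bounds on a line are $1.0425$ \cite{QFL} and $3$ \cite{BGT}.

\begin{thebibliography}{99}

\bibitem{PT}
Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money.
ACM Transactions on Economics and Computation \textbf{1}(4), 1--26 (2013)

\bibitem{QFL}
Qin, G., Fang, Q., Liu, W.: Mechanism design for facility location games under a
prelocated facility. arXiv:2608.30292 (2026)

\bibitem{FTconcave}
Fotakis, D., Tzamos, C.: Strategyproof facility location for concave cost
functions. In: Proceedings of the 14th ACM Conference on Electronic Commerce,
pp.~435--452 (2013)

\bibitem{Lu}
Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof
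mechanisms for two-facility games. In: Proceedings of the 11th ACM Conference on
Electronic Commerce, pp.~315--324 (2010)

\bibitem{FT}
Fotakis, D., Tzamos, C.: On the power of deterministic mechanisms for facility
location games. ACM Transactions on Economics and Computation \textbf{2}(4), 1--37
(2014)

\bibitem{MP}
Ma, M., Peng, B.: Breaking the 4-approximation barrier in strategyproof
two-facility location. arXiv:2608.09061 (2026)

\bibitem{Jia}
Jia, J.: Product gap mechanisms for multi-facility location. arXiv:2608.19633
(2026)

\bibitem{CW}
Chan, H., Wang, C.: Mechanism design for improving accessibility to public
facilities. In: Proceedings of the 2023 International Conference on Autonomous
Agents and Multiagent Systems, pp.~2116--2124 (2023)

\bibitem{BGT}
Barak, Z., Gupta, A., Talgam-Cohen, I.: MAC advice for facility location mechanism
design. arXiv:2403.12181 (2024)

\bibitem{MS}
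Moulin, H., Shenker, S.: Strategyproof sharing of submodular costs: budget balance
versus efficiency. Economic Theory \textbf{18}(3), 511--533 (2001)

\end{thebibliography}
\end{document}
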